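# A Converse to Rockafellar's Existence Theorem for Problems of Bolza with Separated Endpoints

Claude

*Autonomous unpublished manuscript*

Growth conditions are imposed on a Lagrangian, yet many Lagrangians define the same functional. We determine which functionals on relaxed arcs arise from a problem of Bolza with separated endpoint costs satisfying Rockafellar's stronger growth condition. They are the ones that have compact level sets, grow faster than the norm, and give equal average cost to mixtures of arcs with equal occupation measures. Each of them has a lower semicontinuous Lagrangian obeying Nagumo's condition.

Two converse theorems follow for separated, lower semicontinuous data that are nonnegative or satisfy certain weaker lower bounds. The relaxed problem stays solvable under all perturbations of linear growth if and only if its functional can be rewritten with Nagumo growth. For a finite, continuous Lagrangian convex in the velocity, the functional on ordinary arcs can be so rewritten if and only if it has weakly compact level sets and grows faster than the norm. Examples show that this last statement can fail for constrained problems and for coupled endpoints.

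## 1. Introduction

Let $\mathcal A$ be the space of absolutely continuous arcs $x:[0,1]\to R^n$, normed by $\|x\|=|x(0)|+\int|\dot x|\,dt$, and let

$$\Phi(x)=\int_0^1L(t,x(t),\dot x(t))\,dt+l(x(0),x(1)).$$

The *data* $L$ and $l$ take values in $R\cup\{+\infty\}$. The function $L$ is measurable for the product of the Lebesgue sets in $t$ and the Borel sets in $(x,v)$, and $l$ is Borel. We put $\Phi(x)=+\infty$ whenever the positive parts contribute $+\infty$. The data are *normal* if $L(t,\cdot,\cdot)$ and $l$ are lower semicontinuous, and *separated* if $l(a,b)=l_0(a)+l_1(b)$. The *convexity condition* says that $L$ is convex in $v$.

Let $H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}$. Rockafellar's *basic growth condition* [1] asks that $\sup_{|x|\le r}H(t,x,p)$ have a summable majorant for each $p$ and $r$. His *stronger growth condition* is

$$H(t,x,p)\le m(t,p)+|x|(\sigma(t)+\rho(t)|p|),\qquad l(a,b)\ge k_0(a)+k_1(b).$$

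Here $m(\cdot,p)$, $\sigma\ge0$ and $\rho\ge 0$ are summable, and $k_0,k_1$ are bounded below on bounded sets. At infinity, $k_0(a)/|a|\to+\infty$ and $\liminf k_1(b)/|b|>-\infty$. Existence Theorem 2 of [1] states that $\Phi$ has weakly compact level sets if the data are normal and satisfy this condition and the convexity condition. Rockafellar remarked that no one growth condition appeared to embrace all the others. He also noted that his own misses the problems of Lagrange in which both endpoints are unbounded.

The hypotheses of that theorem concern the data, but the conclusion concerns only $\Phi$, which does not determine the data. For instance, $L=|x|^2+|v|^2$ with $l=0$ violates the stronger growth condition. The data

$$\tilde L=\tfrac12|x|^2+\tfrac12(1-2t)\,x\cdot v+|v|^2,\qquad \tilde l=\tfrac14(|a|^2+|b|^2)$$

satisfy it and give the same $\Phi$. We therefore ask: *which functionals fall under the existence theorem for some choice of data?*

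Separated data $(\tilde L,\tilde l_0,\tilde l_1)$ will be called *Nagumo data* if they are lower semicontinuous in all variables and

$$\tilde L(t,x,v)\ge\theta(|x|+|v|),\qquad \tilde l_0(a)\ge\alpha+\theta(|a|),\qquad \tilde l_1(b)\ge\theta(|b|),\tag{1}$$

where $\alpha\in R$ and $\theta\ge0$ is finite, convex and nondecreasing with $\theta(s)/s\to\infty$. Such data satisfy the stronger growth condition with $\sigma=\rho=0$. Section 3 characterizes their functionals on relaxed arcs. Section 4 deduces, for separated data with suitable lower bounds, that Nagumo growth after rewriting is necessary for stable solvability of the relaxed problem. It also treats ordinary arcs when $L$ is finite, continuous and convex in $v$.

The rewriting can go far beyond adding a smooth total derivative. If $W$ is a coordinate of Hilbert's space-filling curve, the continuous Lagrangian $|x-W(t)|^{1/4}v^2$ has $H(t,W(t),p)=+\infty$ for every $t$ and every $p\ne0$. Nevertheless, with $l=a^2$, its functional has Nagumo data. No such data can be finite and continuous (Section 5). Thus the generality of [1] is needed for a converse even when the original problem is classical.

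Earlier necessity theorems stop short of a pointwise growth condition. Those of Olech [2] and Ioffe [3] concern lower semicontinuity, with state and velocity varied independently. Saint Raymond [4] and Pérez-Aros and Thibault [5] extend James's theorem to deduce relative weak compactness of level sets from solvability of linear perturbations. Chen and Kristensen [6] characterize coercivity of multiple integrals $\int F(\nabla u)$ by a quasiconvexity condition.

Closest in method are Vinter's duality with smooth subsolutions [7] and the work of Ríos-Zertuche [8]. The latter writes a minimizable Lagrangian as a constant plus a limit of sums of exact forms and nonnegative functions, with an exact decomposition in the $C^2$ case. Here we obtain one superlinear Lagrangian that reproduces the cost of every arc, with no smoothness or upper bound assumed in the relaxed setting.

The tools are Young's superposition principle as proved by Bernard [9], Fan's minimax theorem [10], and Simons's inequality [11]. The plan of Section 3 is borrowed from Mokobodzki's theorem that a lower semicontinuous affine function on a compact convex set is an increasing limit of continuous affine ones (see [12, Chapter I]). What must be added is that the integrands themselves can be made to increase.

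## 2. Relaxed Arcs and Their Mixtures

A *relaxed arc* is a pair $\gamma=(x,\nu)$, where $x\in\mathcal A$ and $(\nu_t)$ is a measurable family of probability measures on $R^n$ such that

$$\dot x(t)=\int v\,d\nu_t\ \text{ a.e.},\qquad \|\gamma\|:=|x(0)|+\iint|v|\,d\nu_t\,dt<\infty .$$

The set $\Gamma$ of relaxed arcs contains $\mathcal A$, with $\nu_t=\delta_{\dot x(t)}$. The *relaxed functional* $\bar\Phi$ is obtained by putting $\int L(t,x(t),v)\,d\nu_t$ under the integral sign. A functional $J$ is *supercoercive* if $J(\gamma)/\|\gamma\|\to+\infty$ as $\|\gamma\|\to\infty$.

Let $\Omega$ be the disjoint union of $[0,1]\times R^n\times R^n$ and two copies of $R^n$, one for each endpoint. For $\omega\in\Omega$, let $|\omega|$ be $|x|+|v|$, $|a|$ or $|b|$, respectively. Separated data are then a single function $F=(L,l_0,l_1)$ on $\Omega$. A relaxed arc is a measure of mass 3 on $\Omega$, defined by

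$$\langle F,\gamma\rangle=\iint L(t,x(t),v)\,d\nu_t\,dt+l_0(x(0))+l_1(x(1)).$$

Let $\mathcal E$ be the space of continuous functions on $\Omega$ that are $O(1+|\omega|)$. Let $\mathcal M$ be the set of nonnegative measures integrating $1+|\omega|$, with the weak topology induced by $\mathcal E$. This topology is separable and metrizable, and we give $\Gamma\subset\mathcal M$ the relative topology. Put

$$T_R(\gamma)=\langle(|\omega|-R)^+,\gamma\rangle,\qquad\text{so that}\qquad T_R(\gamma)\le3\|\gamma\|,\quad \|\gamma\|\le3R+T_R(\gamma).\tag{2}$$

Two kinds of lower bound will be used.

- The data are *locally bounded below* if for each $r$ there are a constant $c$ and a summable $\beta$ with $L\ge-\beta(t)-c|v|$ for $|x|\le r$.
- Separated data are *dominated* on $\Gamma$ (or on $\mathcal A$) if there are $\kappa\in(0,1)$ and $c\ge0$ such that, for all $\gamma$ in that set,
$$\langle F^-,\gamma\rangle\le\kappa\langle F^+,\gamma\rangle+c(1+\|\gamma\|).\tag{3}$$

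Both hold if $F\ge-c(1+|\omega|)$. They also hold for $L=v^2-\lambda x^2$ with $x(0)=0$ and $0\le\lambda<\pi^2/4$.

**Proposition 1.** *A set $S\subset\Gamma$ is relatively compact in $\Gamma$ if and only if $\sup_ST_R\to0$ as $R\to\infty$. Convergence in $\Gamma$ entails uniform convergence of the arcs $x$. For normal data that are locally bounded below, $\bar\Phi$ is lower semicontinuous.*

*Proof.* These are standard facts; see [9, Sections 2 and 3]. The $T_R$ are continuous and decrease to $0$, so the condition is necessary by Dini's theorem. If it holds, Prokhorov's theorem makes $S$ relatively compact in $\mathcal M$. Moreover $\int_E|\dot x|\,dt\le R|E|+T_R(\gamma)$. Along a subsequence, therefore, the arcs converge uniformly and their derivatives converge weakly in $L^1$, and the limit measure is a relaxed arc over the limit arc. This proves the first two assertions. The last is the semicontinuity theorem for Young measures [9, Proposition 2], applied to $L+\beta(t)+c|v|$ on a ball containing the arcs. ∎

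By the Dunford–Pettis criterion, a subset of $\mathcal A$ is relatively compact in $\Gamma$ exactly when it is relatively weakly compact in $\mathcal A$.

**Proposition 2.** *Let $J\ge\delta>0$ be a functional on $\Gamma$ or on $\mathcal A$. Then $J$ is supercoercive, with level sets relatively compact in $\Gamma$, if and only if*

$$\text{for every }\varepsilon>0\text{ there is an }R\text{ such that }T_R\le\varepsilon J.\tag{4}$$

*Proof.* Sufficiency follows from (2) and Proposition 1. For necessity, choose $r$ with $3\|\gamma\|\le\varepsilon J(\gamma)$ when $\|\gamma\|\ge r$. The same inequality then holds whenever $J(\gamma)\ge3r/\varepsilon$, and it gives $T_R\le\varepsilon J$ there. On the remaining level set, $T_R\le\varepsilon\delta$ for large $R$. ∎

**Proposition 3.** *If the data are normal and satisfy the stronger growth condition, then $\bar\Phi$ is supercoercive and has compact level sets. The endpoints may be coupled.*

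*Proof.* For $s\ge1$, use $p=0$ and $p=\pm se_i$ in the bound on $H$. This gives a summable $m_s\ge0$ such that

$$L(t,x,v)\ge s(|v|_\infty-\rho(t)|x|)^+-m_s(t)-\sigma(t)|x|.\tag{5}$$

Let $e(\gamma)$ be the integral of $(|v|_\infty-\rho|x|)^+$ along $\gamma$. Gronwall's inequality, applied to $|x(0)|+\int_0^t\!\int|v|$, gives $\|\gamma\|\le C(|x(0)|+e(\gamma))$. Also $l(a,b)\ge s|a|-c|b|-c_s$, with $c$ independent of $s$. Hence

$$\bar\Phi(\gamma)\ge\Big(s/C-c-\int\sigma\,dt\Big)\|\gamma\|-c_s',$$

which is supercoercivity.

On a level set we now have $\|\gamma\|\le r$ for some $r$. There the nonnegative function $L+m_1+\sigma r$ has integral at most some constant $C'$. By (5),

$$\iint_{|v|>R}|v|_\infty\,d\nu_t\,dt\le C'/s+\int(m_s/s+\rho r)\,\nu_t\{|v|>R\}\,dt .$$

The factor $\nu_t\{|v|>R\}$ is at most 1 and has integral at most $r/R$. So for fixed $s$ the last term tends to $0$ uniformly on the level set. Since $s$ is arbitrary, $T_R\to0$ uniformly. The level set is closed, hence compact, by Proposition 1. ∎

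For $\psi\in C_c^\infty(R\times R^n)$, define $N\psi\in\mathcal E$ by

$$N\psi=\big(\psi_t+\psi_x\cdot v,\ \ \psi(0,\cdot),\ \ -\psi(1,\cdot)\big).$$

Then $\langle N\psi,\gamma\rangle=0$ on $\Gamma$. A measure in $\mathcal M$ that annihilates every $N\psi$ is a *flow*. A *mixture* is a finite Borel measure $\eta\ge0$ on $\Gamma$ with $\int\|\gamma\|\,d\eta<\infty$. Its *occupation measure* $\mu_\eta=\int\gamma\,d\eta$ is a flow.

**Proposition 4** (Superposition). *Every flow is the occupation measure of a mixture.*

*Proof.* We use [9, Theorem 19]. It concerns a probability measure on $[0,1]\times R^n\times R^n$ with Lebesgue $t$-marginal and $\int|v|<\infty$. If this measure annihilates $\psi_t+\psi_x\cdot v$ for all $\psi\in C_c^\infty((0,1)\times R^n)$, then it is an average of relaxed arcs.

Given a flow $\mu$, test it with $\psi=g(t)\chi(x/k)$, where $\chi$ is a cutoff, and let $k\to\infty$. This shows that its $t$-marginal is a multiple of Lebesgue measure. The cited theorem thus yields $\eta$ with $\mu_\eta=\mu$ on $[0,1]\times R^n\times R^n$. It is a mixture because $\|\gamma\|\le2\iint(|x|+|v|)\,d\nu_t\,dt$. The difference $\mu-\mu_\eta$ lives on the two endpoint spaces and annihilates all $N\psi$, so it vanishes. ∎

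Let $J$ be a Borel functional on $\Gamma$ with $J\ge-c(1+\|\gamma\|)$. It satisfies the *mixing condition* if $\int J\,d\eta$ depends only on $\mu_\eta$. It is *monotone* if $J(x,\nu)\le J(x,\nu')$ whenever, for almost all $t$, one has $\int\varphi\,d\nu_t\le\int\varphi\,d\nu'_t$ for all convex Lipschitz $\varphi$.

**Proposition 5.** *If the data are separated and dominated on $\Gamma$, then $\bar\Phi$ satisfies the mixing condition. If in addition $L$ is lower semicontinuous and convex in $v$, then $\bar\Phi$ is monotone.*

*Proof.* After a change on a null set of $t$, we may suppose $F$ is Borel. By (3), $\bar\Phi(\gamma)\ge(1-\kappa)\langle F^+,\gamma\rangle-c(1+\|\gamma\|)$. Thus $\int\bar\Phi\,d\eta=+\infty$ if $\langle F^+,\mu_\eta\rangle=+\infty$. Otherwise (3) makes $F$ integrable for $\mu_\eta$, and $\int\bar\Phi\,d\eta=\langle F,\mu_\eta\rangle$.

A lower semicontinuous convex function is an increasing limit of convex Lipschitz functions. So the inequality between $\nu_t$ and $\nu_t'$ extends to $L^+(t,x(t),\cdot)$ and $L(t,x(t),\cdot)$. If $\bar\Phi(x,\nu')$ is finite, the first of these gives $\bar\Phi(x,\nu)<\infty$, and the second gives $\bar\Phi(x,\nu)\le\bar\Phi(x,\nu')$. ∎

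## 3. Representation of the Functional

**Representation Theorem.** *For a functional $J:\Gamma\to R\cup\{+\infty\}$, the following are equivalent.*

(a) *$J$ is the relaxed functional of normal, separated data satisfying the stronger growth condition.*

(b) *$J$ has compact level sets, is supercoercive, and satisfies the mixing condition.*

(c) *$J$ is the relaxed functional of Nagumo data.*

*In* (c), *the constant $\alpha$ of* (1) *may be any number less than $\inf J$. If $J$ is monotone, $\tilde L$ may also be taken convex in $v$.*

We may assume $J\not\equiv+\infty$. Clearly (c) implies (a). Under (a), each $l_i$ has a lower bound of linear growth, as one sees by fixing the other endpoint. Together with (5), this shows that the data are dominated. So (a) implies (b) by Propositions 3 and 5.

For the rest of this section assume (b). Then $J$ attains its infimum. After subtracting $\alpha$, we have $J\ge\delta>0$, and (4) holds. Let $\mathcal D$ be the set of $A\in\mathcal E$ such that $\langle A,\cdot\rangle\le\lambda J$ on $\Gamma$ for some $\lambda\in(0,1)$, and put

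$$K=\Big\{\mu_\eta\ \Big|\ \int J\,d\eta\le1\Big\}.$$

The set $K$ is convex and contains $0$. It is also compact. Indeed, measures $\eta_k$ with $\int J\,d\eta_k\le1$ have bounded mass, and they are tight because $J$ has compact level sets. A subsequence converges narrowly to some $\eta$, and $\int J\,d\eta\le1$ by lower semicontinuity. For $A\in\mathcal E$, the function $\langle A,\cdot\rangle$ is continuous. By (2) and (4) it satisfies $|\langle A,\cdot\rangle|\le c_\varepsilon+\varepsilon J$ for every $\varepsilon>0$. Truncating it at $\pm c_\varepsilon$ changes each integral by at most $\varepsilon$, so $\mu_{\eta_k}\to\mu_\eta$.

Since $\gamma/J(\gamma)\in K$ whenever $J(\gamma)<\infty$, we have

$$\mathcal D=\Big\{A\in\mathcal E\ \Big|\ \max_{\mu\in K}\langle A,\mu\rangle<1\Big\}.\tag{6}$$

We use the minimax theorem [10] in the following form. If $Y$ is convex and $f:K\times Y\to R$ is continuous and affine in the first variable and convex in the second, then $\inf_Y\max_Kf=\sup_K\inf_Yf$.

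The maximum of two members of $\mathcal D$ need not belong to $\mathcal D$. The central point is that it does once one of them has been corrected by a total derivative.

**Proposition 6.** *If $G,A\in\mathcal D$, there is a $\psi$ such that $\max\{G,A+N\psi\}\in\mathcal D$.*

*Proof.* Take $\lambda<1$ serving for both $G$ and $A$. The function $f(\mu,\psi)=\langle\max\{G,A+N\psi\},\mu\rangle$ meets the hypotheses of the minimax theorem. By (6), it is enough to show that $\inf_\psi f(\mu,\psi)\le\lambda$ for each $\mu=\mu_\eta$ with $\int J\,d\eta\le1$.

On $L^1(\mu)$ consider the sublinear functional

$$q(u)=\inf_\psi\langle(u+N\psi)^+,\mu\rangle .$$

By the Hahn–Banach theorem, some linear functional below $q$ agrees with $q$ at $A-G$. Since $q(u)\le\langle u^+,\mu\rangle$, this functional is integration against $\zeta\mu$ for a function $0\le\zeta\le1$. Since $q(\pm N\psi)=0$, the measure $\zeta\mu$ is a flow, and therefore so is $(1-\zeta)\mu$.

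By Proposition 4, these two flows are the occupation measures of mixtures $\eta_1$ and $\eta_2$. The mixtures $\eta_1+\eta_2$ and $\eta$ have the same occupation measure. The mixing condition gives

$$\inf_\psi f(\mu,\psi)=\langle G,\mu\rangle+q(A-G)=\langle A,\mu_{\eta_1}\rangle+\langle G,\mu_{\eta_2}\rangle\le\lambda\int J\,d(\eta_1+\eta_2)\le\lambda .\qquad∎$$

If $J$ is monotone, let $\mathcal E'$ be the cone of members of $\mathcal E$ that are convex in $v$. Otherwise let $\mathcal E'=\mathcal E$.

**Proposition 7.** *There is a sequence $A_k\in\mathcal D\cap\mathcal E'$ such that $J(\gamma)=\sup_k\langle A_k,\gamma\rangle$ for every $\gamma\in\Gamma$.*

*Proof.* Fix $\gamma=(x,\nu)$ and $0<\tau<J(\gamma)$. We claim that no $\mu\in K$ satisfies

$$\langle A,\gamma\rangle\le\langle A,\tau\mu\rangle\quad\text{for all }A\in\mathcal E'.\tag{7}$$

Suppose (7) holds, with $\mu=\mu_\eta$ and $\int J\,d\eta\le1$. If $\mathcal E'=\mathcal E$, then $\tau\mu=\gamma$. In the monotone case, first use $\pm A$ with $A$ affine in $v$. This shows that $\tau\mu$ has the same endpoint parts, the same $(t,x)$-marginal and the same mean velocity as $\gamma$. Hence $\tau\mu$ is a relaxed arc $(x,\nu')$. Next use $A=(g(t)\varphi(v),0,0)$, where $g\ge0$ is continuous and $\varphi$ is a maximum of finitely many affine functions with rational coefficients. We obtain $\int\varphi\,d\nu_t\le\int\varphi\,d\nu_t'$ outside one null set of $t$. By approximation, this holds for all convex Lipschitz $\varphi$.

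In both cases $\gamma'=\tau\mu$ is a relaxed arc with $J(\gamma)\le J(\gamma')$. The mixtures $\delta_{\gamma'}$ and $\tau\eta$ have the same occupation measure, so $J(\gamma')\le\tau$. This contradiction proves the claim.

Since $\mathcal E'$ is a cone, the infimum of $\tau\langle A,\mu\rangle-\langle A,\gamma\rangle$ over $\mathcal E'$ is $-\infty$ for each $\mu\in K$. The minimax theorem gives $A\in\mathcal E'$ with

$$\langle A,\gamma\rangle>\tau\max_K\langle A,\mu\rangle\ge0.$$

Scale $A$ so that $\langle A,\gamma\rangle=\tau$. Then $A\in\mathcal D$ by (6).

Thus $J$ is the supremum of the continuous functions $\langle A,\cdot\rangle$ with $A\in\mathcal D\cap\mathcal E'$. Countably many suffice, because $\Gamma$ has a countable base. ∎

*Proof of the Representation Theorem.* It remains to prove (c). Put $G_0=0$. Given $G_{k-1}\in\mathcal D\cap\mathcal E'$, define

$$G_k=\max\{G_{k-1},\,A_k+N\psi_k\}+(|\omega|-R_k)^+ .$$

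Here $\psi_k$ is supplied by Proposition 6. The number $R_k\ge k$ is then chosen by (4) so large that $G_k$ still lies in $\mathcal D$. These operations preserve convexity in $v$, so $G_k\in\mathcal E'$.

The $G_k$ are continuous and nonnegative, and they increase to a lower semicontinuous function $\tilde F$. This function is convex in $v$ in the monotone case. It satisfies

$$\tilde F\ge\theta(|\omega|),\qquad\theta(s)=\sum_k(s-R_k)^+,$$

and $\theta$ has the properties required in (1). For every $\gamma\in\Gamma$,

$$\langle A_k,\gamma\rangle=\langle A_k+N\psi_k,\gamma\rangle\le\langle G_k,\gamma\rangle\le J(\gamma).$$

Monotone convergence and Proposition 7 give $\langle\tilde F,\gamma\rangle=J(\gamma)$, whether or not this value is finite. Finally, add $\alpha$ back to $\tilde l_0$. ∎

Proposition 5 now shows that semicontinuity of the data, as well as growth, can be recovered from the functional.

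**Corollary.** *Let the data be separated, dominated on $\Gamma$, and merely measurable. Then $\bar\Phi$ has Nagumo data if and only if it is supercoercive and has compact level sets.*

## 4. Necessity of the Growth Condition

The first converse starts from the existence of solutions alone.

**Converse Theorem 1.** *Let the data be normal, separated, locally bounded below, and dominated on $\Gamma$, with $\bar\Phi\not\equiv+\infty$. The following are equivalent.*

(a) *For every convex, nondecreasing, Lipschitz function $f$ on $[0,\infty)$, the functional $\bar\Phi(\gamma)-\langle f(|\omega|),\gamma\rangle$ attains its minimum over $\Gamma$.*

(b) *$\bar\Phi+\bar\Psi$ attains its minimum over $\Gamma$ whenever $\bar\Psi$ is the relaxed functional of normal data bounded below by $-c(1+|x|+|v|)$ and $-c(1+|a|+|b|)$ for some $c$.*

(c) *$\bar\Phi$ is the relaxed functional of Nagumo data.*

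*If $L$ satisfies the convexity condition, the data in* (c) *can be chosen to satisfy it.*

*Proof.* Assume (c). By supercoercivity, each level set of $\bar\Phi+\bar\Psi$ lies in a level set of $\bar\Phi$. It is closed by Proposition 1, hence compact. This gives (b), which contains (a).

Assume (a). The minima there are finite, so the choices $f(s)=cs$ show that $\bar\Phi$ is supercoercive and bounded below. Add a constant to make $\bar\Phi\ge1$. By Propositions 1, 2 and 5 and the Representation Theorem, it is enough to prove (4).

Simons's inequality [11] concerns a uniformly bounded sequence $(u_j)$ of functions on a set $S$, every countable convex combination of which attains its supremum on $S$. It states that

$$\inf\big\{\sup\nolimits_Su\ \big|\ u\in\operatorname{co}\{u_j\}\big\}\le\sup\nolimits_S\limsup\nolimits_ju_j .$$

Fix $\varepsilon>0$ and put $u_j=T_j-\varepsilon\bar\Phi$. By (2) and supercoercivity, $u_j\le C-\varepsilon\bar\Phi/2$ for all $j$. Take $\gamma_0$ of finite cost, and choose $M\ge\bar\Phi(\gamma_0)$ with $C-\varepsilon M/2<-\varepsilon\bar\Phi(\gamma_0)$. On $S=\{\bar\Phi\le M\}$ the $u_j$ are uniformly bounded. Outside $S$ they are at most $C-\varepsilon M/2<0$, whereas $u_j(\gamma_0)\ge-\varepsilon\bar\Phi(\gamma_0)$.

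A countable convex combination $\sum\lambda_ju_j$ attains its maximum over $\Gamma$, by (a) with $f(s)=\varepsilon^{-1}\sum\lambda_j(s-j)^+$. By the preceding bounds, the maximum point lies in $S$. Moreover $\lim_ju_j=-\varepsilon\bar\Phi\le-\varepsilon$ on $S$. So some finite convex combination of the $u_j$ is negative on $S$. As the $u_j$ decrease, a single $u_j$ is negative on $S$, and hence on $\Gamma$. This is (4). ∎

For classical Lagrangians, relaxed arcs can be removed from the statement.

**Converse Theorem 2.** *Let the data be normal, separated, locally bounded below, and dominated on $\mathcal A$. Suppose that $L$ is finite, continuous in $(x,v)$ and convex in $v$. Suppose also that $|L|$ has a summable majorant on each bounded set of $(x,v)$. The following are equivalent.*

(a) *$\Phi$ is supercoercive on $\mathcal A$ and its level sets are relatively weakly compact.*

(b) *$\Phi$ is the functional of some data satisfying the hypotheses of Existence Theorem 2 of* [1].

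(c) *$\Phi$ is the functional of Nagumo data satisfying the convexity condition.*

The local bounds hold automatically if $L$ is continuous in all variables and convex in $v$. The functions $l_0,l_1$ may still take the value $+\infty$. The proof rests on a version of the classical relaxation argument (cf. [13]).

**Proposition 8.** *Let $g,\Lambda\ge0$ be finite, measurable in $t$ and continuous in $(x,v)$. Let $\Lambda$ be convex in $v$, with a summable majorant on each bounded set. If $\int g\le\int\Lambda+c$ along all ordinary arcs with given endpoints, then the same holds along all relaxed arcs with those endpoints.*

*Proof.* By truncation and monotone convergence, we may suppose $g\le k$. Put $h=\Lambda-g$. Let $(x,\nu)$ be a relaxed arc along which $\Lambda$ is summable, and let $\bar h(t)=\int h(t,x(t),v)\,d\nu_t$. Given $\varepsilon>0$, we construct an ordinary arc $y$ with the same endpoints and

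$$\int h(t,y,\dot y)\,dt\le\int\bar h\,dt+(1+k)\varepsilon .$$

Almost every $t_0$ is a Lebesgue point of $\dot x$, of $\bar h$, and of the Bochner integrable maps $t\mapsto h(t,\cdot,\cdot)\in C(\{|x|,|v|\le r\})$ for all integers $r$. The mean of a probability measure carried by a subset of $R^{n+1}$ lies in the convex hull of that subset. So for almost every such $t_0$ there is a finite convex combination with

$$\dot x(t_0)=\sum\lambda_iv_i,\qquad\bar h(t_0)=\sum\lambda_ih(t_0,x(t_0),v_i).$$

Divide $I=[t_0,t_0+\delta]$ into intervals of lengths $\lambda_i\delta$. Start $y$ at $x(t_0)$ and give it the slopes $v_i+e_\delta$, where

$$e_\delta=\delta^{-1}\big(x(t_0+\delta)-x(t_0)\big)-\dot x(t_0)\to0 .$$

Then $y=x$ at both ends of $I$, and $\delta^{-1}\int_Ih(t,y,\dot y)\,dt\to\bar h(t_0)$. Hence $\int_Ih(t,y,\dot y)\,dt\le\int_I\bar h\,dt+\varepsilon\delta$ for all small $\delta$.

By Vitali's theorem, finitely many disjoint intervals of this kind cover $[0,1]$ up to measure $\varepsilon$. On the remainder let $y=x$. There $h(t,x,\dot x)\le\bar h+k$, by Jensen's inequality for $\Lambda$. ∎

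*Proof of Converse Theorem 2.* Clearly (c) implies (b), and (b) implies (a) by Proposition 3.

Assume (a). The level sets are bounded, so the local lower bound and the semicontinuity of $l$ make $\Phi$ bounded below. Add a nonnegative constant to $l_0$ to get $\Phi\ge1$. Then (4) holds on $\mathcal A$ by Proposition 2.

Fix endpoints at which $l$ is finite, and apply Proposition 8 with $(g,\Lambda)$ equal in turn to

$$(L^-,\ \kappa L^++c|v|),\qquad(L^-,\ L^+),\qquad\big((|x|+|v|-R)^++\varepsilon L^-,\ \varepsilon L^+\big).$$

This extends to $\Gamma$ the inequality (3), the bound $\Phi\ge1$, and the inequality $T_R\le\varepsilon\Phi$. All three are trivial for other endpoints. By Propositions 1, 2 and 5, $\bar\Phi$ is monotone and satisfies (b) of the Representation Theorem. Restricting the resulting representation to $\mathcal A$ gives (c). ∎

## 5. Scope of the Converse Theorems

The basic growth condition implies that for each $r$ there is a summable $\beta\ge0$ with

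$$\tilde L(t,x,v)\ge|v|-\beta(t)\quad\text{for }|x|\le r.\tag{8}$$

The first two examples use only this consequence of it.

**Example 1** (The new Lagrangian may have to be discontinuous). Let $n=1$, $L=|x-W(t)|^{1/4}v^2$ and $l=a^2$, where $W$ is the first coordinate of Hilbert's curve. That curve maps each interval $I=[j4^{-k},(j+1)4^{-k}]$ onto a square of side $2^{-k}$, carrying length to area. Hence, for $x\in\mathcal A$,

$$|\{t\in I:|x-W|\le\delta\}|\le2^{-k}(\operatorname{osc}_Ix+2\delta).$$

Put $M=1+\int|\dot x|\,dt$. For $\delta\le M$, sum over $I$ with $2^k\le\sqrt{M/\delta}<2^{k+1}$. This gives $|\{|x-W|\le\delta\}|\le4\sqrt{M\delta}$, a bound that is trivial for $\delta>M$. Thus for measurable $E$,

$$\int_E|x-W|^{-1/4}dt\le\int_0^\infty\min\{|E|,\,4M^{1/2}s^{-2}\}\,ds=4M^{1/4}|E|^{1/2}.$$

By Schwarz's inequality,

$$\Big(\int_E|\dot x|\,dt\Big)^2\le4M^{1/4}|E|^{1/2}\int_0^1L\,dt .$$

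With $E=[0,1]$ this shows that $\Phi$ is supercoercive. General $E$ then gives uniform integrability of $\dot x$ on level sets. So $\Phi$ has convex Nagumo data by Converse Theorem 2.

Now let $(\tilde L,\tilde l)$ be any normal data for $\Phi$ satisfying (8). Take a constant arc $y\in[-1,2]$ and superimpose on an interval $I$ finer and finer sawteeth of slopes $\pm s$. These arcs converge in $\Gamma$. Apply Proposition 1 to $(\tilde L,\tilde l)$ and subtract the cost of the constant arc. The result is

$$\int_I(s-\beta)\,dt\le\int_I\tfrac12\big[\tilde L(t,y,s)+\tilde L(t,y,-s)\big]dt\le\int_I\big[\tilde L(t,y,0)+s^2|y-W(t)|^{1/4}\big]dt .$$

For almost all $t$, therefore, $\tilde L(t,y,0)\ge s-\beta(t)-s^2|y-W(t)|^{1/4}$ for all rational $y\in[-1,2]$ and all integers $s>0$. It follows that $\tilde L(t,\cdot,0)$ is unbounded in every neighborhood of $W(t)$.

**Example 2** (With constraints, ordinary arcs do not suffice). Let $x=(\xi,y,z)\in R^3$ and $l=0$. Let $L$ be $0$ on the closed set

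$$|z|\le\xi\le1,\quad|y|\le3,\quad\dot\xi=0,\quad0\le\dot y\le2,\quad\xi\dot y=0,\quad|t-y|\,\dot z^2\le1,$$

and $+\infty$ elsewhere. The convexity condition holds. On an admissible arc, either $\xi=z\equiv0$, or $y$ is constant and $|\dot z|\le|t-y|^{-1/2}$. So the admissible arcs form a weakly compact set, and (a) of Converse Theorem 2 holds.

Suppose that normal data $(\tilde L,\tilde l)$ satisfying (8) gave the same $\Phi$ on $\mathcal A$. Put $g(t,y)=\tilde L(t,(0,y,0),0)$. Fix $y$, an interval $I$, and $s>0$ with $s^2|t-y|\le1$ on $I$. Use admissible arcs with $\xi=1/k$ whose $z$-coordinate is a fine sawtooth of slopes $\pm s$ on $I$ and vanishes elsewhere. Comparison with the constant arc $(0,y,0)$, as in Example 1, gives $\int_I(s-\beta)\,dt\le\int_Ig(t,y)\,dt$. Hence $g(t,y)\ge|t-y|^{-1/2}-\beta(t)$ almost everywhere on $[0,1]\times[-3,3]$.

Next use arcs with $\xi=z=0$ and $y(0)=c\in(0,1)$, on which $\dot y$ alternates ever faster between $0$ and $2$ for equal times. Proposition 1 and Fubini's theorem give, for almost all $c$,

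$$0\ge\tfrac12\int_0^1g(t,t+c)\,dt-C\ge\tfrac12c^{-1/2}-C',$$

with $C'$ independent of $c$. This is absurd for small $c$. The Representation Theorem is not contradicted, since relaxed arcs along $y=t$ can oscillate in $\dot z$ arbitrarily fast at no cost.

**Example 3** (Coupled endpoints). Let $n=1$ and $L=v^2$, and let $l$ be the indicator of $\{a+b=0\}$. Then $\Phi$ is supercoercive with weakly compact level sets. For $a>0$, let $x_1,x_2,x_3$ be the polygonal arcs whose values at $t=0,\frac12,\frac34,1$ are

$$(a,a,0,-a),\qquad(-a,a,a,a),\qquad(-a,a,0,a).$$

For any data $(\tilde L,\tilde l)$ giving this $\Phi$, the sloping segments cancel in the identity

$$\sum_\pm\big[\Phi(\pm x_1)+\Phi(\pm x_2)-\Phi(\pm x_3)\big]=\sum_\pm\Big[\int_0^1\tilde L(t,\pm a,0)\,dt+\tilde l(\pm a,\mp a)\Big].$$

The original data show that this quantity is $0$. Under the stronger growth condition it would tend to $+\infty$ with $a$. So no data for $\Phi$ satisfy that condition.

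Coupled endpoints can still be brought under the Representation Theorem and Converse Theorem 1 by adjoining the constant state variable $y=x(0)$, which separates them. Example 3 shows that some such enlargement cannot in general be avoided.
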